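# Optimal Growth of Hoffman-Type Constants in Log-Determinant Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance from a positive definite matrix $X$ of order $n\geqslant2$ to the set $\{Y\succ0:\det Y\geqslant1\}$ is known to be at most a constant times $(\log\det X^{-1})^+$. We determine how much of this estimate survives on an affine subspace satisfying the Slater condition. It holds with the constant replaced by $c(1+\|X\|)^\theta$, where $c$ depends on the subspace. The smallest exponent valid for all such subspaces of codimension at most $k$ is
$$\theta=\frac{n-d-(n+1)2^{-d}}{n-1},\qquad d=\min\{k,\lfloor\log_2(n+1)\rfloor\}.$$
Thus a true Hoffman-type estimate always holds for $n\leqslant3$, and can fail for every $n\geqslant4$. On a hyperplane it fails exactly when the normal matrix is semidefinite, singular and of rank at least three. The estimate with $d=\lfloor\log_2(n+1)\rfloor$ extends to all hyperbolic polynomials of degree $n$ with pointed hyperbolicity cone.

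**Key words:** Hoffman-type estimates; Barrier function; Semidefinite programming; Hyperbolic polynomials; Good asymptotic behaviour

## 1. Introduction and preliminary results

Hoffman's theorem of 1952 [10] bounds the distance to the solution set of a system of linear inequalities by a fixed multiple of the residual. Global estimates of this kind are known for convex quadratic systems under the Slater condition [15], and for eigenvalue and semidefinite inequalities under further assumptions [3, 5, 12]. For the barrier function, Azé and Hiriart-Urruty [3, Theorem 2.4] proved that
$$d(X,\{Y\succ0:\det Y\geqslant1\})\leqslant\frac1{\sqrt n}(\log\det X^{-1})^+\quad\text{for all }X\succ0,\tag{1}$$
and that the constant is optimal. In Section 3 of the same paper they ask whether the Slater condition suffices for a global estimate when the constraint bears on the largest eigenvalue of an affine matrix function. We put this question to the barrier function in (1).

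Let $\mathscr S_n(\mathbb R)$, $n\geqslant2$, be the space of real symmetric matrices, with the trace inner product. Let $\mathscr M\subset\mathscr S_n(\mathbb R)$ be an affine subspace, and set
$$f(X)=-\log\det X,\qquad \mathscr D=\{X\in\mathscr M:X\succ0\},\qquad \mathscr F=\{X\in\mathscr D:f(X)\leqslant0\}.$$
We always assume the *Slater condition*:
$$\text{there exists }E\in\mathscr D\text{ such that }f(E)<0.\tag{2}$$
Given $\theta\in\mathbb R$, we say that $(H_\theta)$ holds if there exists $c>0$ such that
$$d(X,\mathscr F)\leqslant c\,(1+\|X\|)^\theta f(X)^+\quad\text{for all }X\in\mathscr D.\tag{$H_\theta$}$$
So $(H_0)$ is the Hoffman-type estimate, and $(H_\theta)$ gets stronger as $\theta$ decreases.

Robinson's argument [17] gives $(H_1)$. Sturm's error bound [19] lowers the exponent to $1-2^{1-n}$ (see Remark 3.1). More recently, Lin, Lindstrom, Lourenço and Pong [14] obtained tight error bounds for log-determinant cones on bounded sets, and Nishijima, Li and Lourenço [16] made explicit the dependence on $\|X\|$ in error bounds for semidefinite feasibility problems. To our knowledge, the optimal exponent in $(H_\theta)$ has not been determined. Set
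$$\theta(n,d):=\frac{n-d-(n+1)2^{-d}}{n-1},\qquad d_n:=\lfloor\log_2(n+1)\rfloor,\qquad\theta_n:=\theta(n,d_n).$$
We prove that $\theta(n,\min\{k,d_n\})$ is the smallest exponent valid for all subspaces of codimension at most $k$ satisfying (2) (Theorem 3.1). With no restriction on the codimension, the optimal exponent is therefore $\theta_n$:

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 15 |
|---|---|---|---|---|---|---|---|
| $\theta_n$ | $-1/2$ | $0$ | $1/4$ | $3/8$ | $9/20$ | $1/2$ | $5/7$ |

We have $1-\theta_n\sim(\log_2n)/n$, so the gain over Robinson's exponent is much larger than $2^{1-n}$. We also find all hyperplanes on which $(H_0)$ fails, with the optimal exponent of each (Theorem 3.2). The smallest failure of $(H_0)$ involves matrices of order four and three variables (Example 3.1).

The upper estimate is proved for hyperbolic polynomials, and we fix the notations in that setting. Let $\mathscr E$ be a Euclidean space and let $h$ be a homogeneous polynomial of degree $n\geqslant2$ on $\mathscr E$, *hyperbolic* with respect to a point $E$. This means that $h(E)>0$ and that, for every $U\in\mathscr E$, the roots $\lambda_1(U)\geqslant\dots\geqslant\lambda_n(U)$ of $s\mapsto h(sE-U)$ are real. They are the *eigenvalues* of $U$, and the number of nonzero ones is its *rank*. We assume that the hyperbolicity cone $\mathscr K=\{U:\lambda_n(U)\geqslant0\}$ is pointed. We write $U\succeq0$ for $U\in\mathscr K$ and $U\succ0$ for $U\in\operatorname{int}\mathscr K$. With $f=-\log h$, the definitions of $\mathscr D$, $\mathscr F$, (2) and $(H_\theta)$ are unchanged.

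Two published facts will be used. Both are elementary for $h=\det$.

**(A)** (See [6, 7].) The cone $\mathscr K$ is convex, $f$ is convex on its interior, and $h$ is hyperbolic with respect to every $X\succ0$, with the same cone. If $\mu_1,\dots,\mu_n$ are the eigenvalues of $U$ relative to $X$, then
$$h(U)=h(X)\prod_i\mu_i,\qquad h(X+sU)=h(X)\prod_i(1+s\mu_i).$$
In particular, the linear form $\ell_X(U):=-Df(X)[U]=\sum_i\mu_i$ is nonnegative on $\mathscr K$, and $\ell_X(X)=n$. For $h=\det$, it is $\langle X^{-1},U\rangle$.

**(B)** (See [9, 13].) For all $U,V\in\mathscr E$, there exist $\tilde U,\tilde V\in\mathscr S_n(\mathbb R)$ such that $aE+bU+cV$ and $aI_n+b\tilde U+c\tilde V$ have the same eigenvalues for all real $a,b,c$.

As in [8], (B) transfers inequalities from matrices to $\mathscr E$. It shows that $\max_i|\lambda_i(\cdot)|$ is a norm, that each $\lambda_i$ is Lipschitz, and that $\lambda_i(U+V)\geqslant\lambda_i(U)$ whenever $V\succeq0$.

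By (A), we may take for $E$ the point given by (2). Then $\mathscr M=E+\mathscr L$ for a linear subspace $\mathscr L$, and we set
$$\mathscr C=\mathscr L\cap\mathscr K,\qquad\Sigma=\{X\in\mathscr D:h(X)=1\},\qquad\eta(X)=\max\{\ell_X(U):U\in\mathscr L,\ \|U\|\leqslant1\}.$$
Thus $\eta(X)$ is the norm of the gradient of $f|_{\mathscr M}$ at $X$. The sets $\mathscr F$ and $\Sigma$ are closed, since $h$ vanishes on the boundary of $\mathscr K$. If $X_j\in\mathscr D$ and $\|X_j\|\to\infty$, every cluster point of $X_j/\|X_j\|$ lies in $\mathscr C$.

For functions of a parameter tending to infinity, $a\lesssim b$ means $a=O(b)$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

Our starting point is a weighted variant of the characterization of Hoffman constants by slopes ([2], [3, Theorem 1.1]).

THEOREM 1.1. *Assume (2).*

*(a) We have $\eta(X)\,d(X,\mathscr F)\geqslant f(X)^+$ for all $X\in\mathscr D$.*

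*(b) If, for some $c>0$, we have $\eta(X)\geqslant c\|X\|^{-\theta}$ for all $X\in\Sigma$ of large enough norm, then $(H_\theta)$ holds. In particular, it holds for every $\theta$ when $\Sigma$ is bounded.*

*Proof.* Let $X\in\mathscr D$ with $f(X)>0$, and let $\bar X\in\Sigma$ be its projection on $\mathscr F$. By convexity, $f(X)=f(X)-f(\bar X)\leqslant\eta(X)\|X-\bar X\|$, which is (a).

The function $\eta$ is continuous, and it is positive on $\Sigma$ by (2). The assumption of (b) therefore gives $\eta\geqslant c'(1+\|\cdot\|)^{-\theta}$ on the whole of $\Sigma$. The vector $X-\bar X$ is a positive multiple of the gradient of $f|_{\mathscr M}$ at $\bar X$, so
$$f(X)\geqslant\eta(\bar X)\|X-\bar X\|\geqslant c'(1+\|\bar X\|)^{-\theta}d(X,\mathscr F).$$
It remains to see that $(1+\|\bar X\|)/(1+\|X\|)$ stays between two positive constants. It is bounded above because the projection is nonexpansive. Suppose that it tends to $0$ along a sequence $(X_j)$. Then $\|X_j\|\to\infty$, and we may assume that $X_j/\|X_j\|\to V\in\mathscr C$. Since $\bar X_j+V\in\mathscr F$, we have $\langle X_j-\bar X_j,V\rangle\leqslant0$. Dividing by $\|X_j\|$ and passing to the limit gives $1\leqslant0$. □

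## 2. Hoffman-type estimates in hyperbolic inequality constraints

The purpose of this section is to prove the following result.

THEOREM 2.1. *Let $h$ be hyperbolic of degree $n\geqslant2$, with pointed cone. Then $(H_{\theta_n})$ holds on every affine subspace satisfying (2).*

We shall bound $\eta(X)$ from below by evaluating $\ell_X$ at a point which has many large eigenvalues. This point is obtained by adding up several points of a curve of $\Sigma$ through $X$.

### 2.1. TWO LEMMAS ON EIGENVALUES

LEMMA 2.1. *For $X\in\Sigma$ and $W\succ0$,*
$$h(E)\,\lambda_1(X)\prod_{i=2}^n\lambda_i(W)\leqslant\ell_X(W)^{n-1}.$$

*Proof.* Let $\mu_1\geqslant\dots\geqslant\mu_n>0$ be the eigenvalues of $W$ relative to $X$. Each is at most $\ell_X(W)$. Moreover $W-\mu_nX\succeq0$, so that $\mu_n\leqslant\lambda_1(W)/\lambda_1(X)$. Hence
$$h(E)\prod_{i=1}^n\lambda_i(W)=h(W)=\prod_{i=1}^n\mu_i\leqslant\frac{\lambda_1(W)}{\lambda_1(X)}\,\ell_X(W)^{n-1}.\qquad\square$$

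LEMMA 2.2. *(a) If $W\pm U\succeq0$ and $1\leqslant k<n$, then at most $k$ eigenvalues of $U$ exceed $\sqrt{\lambda_1(W)\lambda_{k+1}(W)}$ in absolute value.*

*(b) Let $Z\succeq0$ have rank $r\geqslant1$, and assume that $Z\pm\varepsilon U\succeq0$ for some $\varepsilon>0$. If $U+\tau E\succeq0$ with $\tau\geqslant0$, then $U+\tau Z/\lambda_r(Z)\succeq0$. If $r=1$, then $U\in\mathbb RZ$.*

*Proof.* By (B) and the pointedness of $\mathscr K$, it suffices to treat symmetric matrices, with $E=I_n$.

(a) We can write $U=W^{1/2}\Gamma W^{1/2}$, where $\Gamma$ has operator norm at most $1$. Let $\Pi$ be the orthogonal projector on the span of $k$ leading eigenvectors of $W$. Then $U\Pi$ has rank at most $k$, and $U(I_n-\Pi)$ has operator norm at most $\sqrt{\lambda_1(W)\lambda_{k+1}(W)}$. This bounds the $(k+1)$-th singular value of $U$.

(b) The assumption forces $\ker Z\subset\ker U$. So $U=\Pi U\Pi$, where $\Pi$ now projects on the range of $Z$. This settles the last assertion. For the first one, note that $U+\tau\Pi=\Pi(U+\tau I_n)\Pi\succeq0$ and $Z/\lambda_r(Z)-\Pi\succeq0$. □

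### 2.2. EIGENVALUES ALONG A CURVE OF LEAST SLOPE

We assume in this subsection that $\Sigma$ is unbounded, so that $\mathscr C\neq\{0\}$. Fix $Z$ in the relative interior of $\mathscr C$, and let $r\geqslant1$ be its rank. For each $U\in\mathscr C$, we have $Z\pm\varepsilon U\succeq0$ for some $\varepsilon>0$. Hence $r$ is the largest rank in $\mathscr C$, and $\mathscr C=\mathbb R_+Z$ if $r=1$.

We work along a curve, as is usual for critical values at infinity (see, e.g., [11]). Recall that semialgebraic multifunctions with nonempty values have semialgebraic selections, and that semialgebraic functions of one variable have Puiseux expansions at infinity [4]. In particular, a positive semialgebraic function is $\asymp t^a$ for some $a$.

The set $\{\|X\|:X\in\Sigma\}$ is semialgebraic and unbounded, so it contains all large $t$. For such $t$, we choose semialgebraically a minimizer $X(t)$ of $\eta$ on $\{X\in\Sigma:\|X\|=t\}$. Then
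$$X(t)=\sum_{\alpha\in J}t^\alpha U_\alpha+O(1),\qquad U_\alpha\in\mathscr L,\tag{3}$$
where $J\subset(0,1]$ is a finite set, with $N$ elements. Define $\gamma\in[0,1]$ by
$$1+d(X(t)-E,\mathscr C)\asymp t^{1-\gamma},\tag{4}$$
and set
$$W(t):=E+tZ+\sum_{j=0}^{N-1}X(2^jt).\tag{5}$$
Note that $W(t)-(N+1)E$ lies in $\mathscr L$ and has norm $O(t)$. Since every term in (5) lies in $\mathscr K$, we have
$$\lambda_i(W(t))\asymp t^{a_i},\qquad 1=a_1=\dots=a_r\geqslant a_{r+1}\geqslant\dots\geqslant a_n\geqslant0.$$
The main point is that the $a_i$ cannot decrease quickly.

LEMMA 2.3. *If $r=n$, then $\gamma=1$. If $r<n$, then $a_n=0$ and*
$$a_{r+j}\geqslant1-2^j\gamma\quad\text{for }1\leqslant j\leqslant n-r.\tag{6}$$
*In both cases $2^{n-r}\gamma\geqslant1$.*

*Proof.* If $r=n$, choose $c$ with $cZ-E\succeq0$. Then $X(t)-E+cZ\in\mathscr C$, whence $\gamma=1$.

Let now $r<n$. If $a_n$ were positive, $W(t)-(N+1)E$ would be an element of $\mathscr C$ of rank $n$ for large $t$. So $a_n=0$. We prove (6) in three steps.

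*Step 1.* The Vandermonde matrix $(2^{j\alpha})_{0\leqslant j<N,\ \alpha\in J}$ is invertible. By (3), each $t^\alpha U_\alpha$ is therefore a linear combination, with constant coefficients, of the points $X(2^jt)\succeq0$, up to a bounded term. As $E\succ0$, there exists $c>0$ such that, for large $t$,
$$cW(t)\pm t^\alpha U_\alpha\succeq0\quad(\alpha\in J),\qquad W(t)\pm tZ\succeq0.\tag{7}$$

*Step 2.* Suppose that an index $k$ with $1\leqslant k<n$ satisfies
$$\beta:=\frac{1+a_{k+1}}2<a_k.\tag{8}$$
Let $\mathscr V\subset\mathscr L$ be the span of $Z$ and of the $U_\alpha$ with $\alpha>\beta$. Let $\beta'$ be the least element of $J\cup\{1\}$ greater than $\beta$. By (7), each $U\in\mathscr V$ satisfies $c_UW(t)\pm t^{\beta'}U\succeq0$ for some $c_U>0$ and all large $t$. By Lemma 2.2(a), at most $k$ eigenvalues of $U$ exceed a constant times $t^{\beta-\beta'}$ in absolute value. Letting $t\to\infty$, we obtain
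$$\operatorname{rank}U\leqslant k\quad\text{for all }U\in\mathscr V.\tag{9}$$
On the other hand, $W(t)$ is within $O(t^\beta)$ of an element of $\mathscr V$. Since $a_k>\beta$, this element has $k$ positive eigenvalues for large $t$. Its other eigenvalues vanish by (9). It is thus an element of $\mathscr C$ of rank $k$, and so $k\leqslant r$.

Consequently (8) fails for $k>r$, that is,
$$1-a_{k+1}\leqslant2(1-a_k)\quad\text{for }r<k<n.\tag{10}$$

*Step 3.* In view of (10), it remains to prove that $a_{r+1}\geqslant1-2\gamma$. We may assume $a_{r+1}<1$. Then (8) holds for $k=r$, and we use the corresponding $\beta$ and $\mathscr V$.

For $U\in\mathscr V$ and small $\varepsilon>0$, the elements $Z\pm\varepsilon U$ of $\mathscr V$ have $r$ positive eigenvalues, so they lie in $\mathscr K$ by (9). Lemma 2.2(b) therefore applies to
$$U(t):=\sum_{\alpha>\beta}t^\alpha U_\alpha=X(t)+O(t^\beta).$$
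Since $U(t)+ct^\beta E\succeq0$ for some $c>0$, it gives $U(t)+ct^\beta Z/\lambda_r(Z)\in\mathscr C$. Hence $d(X(t)-E,\mathscr C)\lesssim t^\beta$. By (4), $1-\gamma\leqslant\beta=(1+a_{r+1})/2$, as required.

Finally, (6) with $j=n-r$ and $a_n=0$ give $2^{n-r}\gamma\geqslant1$. □

For $\gamma>0$, let us set
$$S(\gamma):=\sum_{j\geqslant1}(1-2^j\gamma)^+.$$

PROPOSITION 2.1. *Assume that (2) holds and that $\Sigma$ is unbounded, and let $r$ and $\gamma$ be as above. Then $(H_\theta)$ holds with*
$$\theta=1-\gamma-\frac{1+\sigma}{n-1},\qquad\sigma:=\max\{S(\gamma),\,(r-1)(1-\gamma)\}.\tag{11}$$

*Proof.* Write $\ell=\ell_{X(t)}$, $\eta=\eta(X(t))$ and $m(t)=1+\eta\,t^{1-\gamma}$. Let $P(t)$ be the projection of $X(t)-E$ on $\mathscr C$. Since $X(t)-E-P(t)\in\mathscr L$, (4) gives
$$\ell(E)+\ell(P(t))=n-\ell\big(X(t)-E-P(t)\big)\lesssim m(t),\tag{12}$$
and both terms on the left are nonnegative. We claim that
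$$t^{1+\sigma}\lesssim m(t)^{n-1}.\tag{13}$$
By Lemma 2.3, the terms of $S(\gamma)$ with $j\geqslant n-r$ vanish.

*Case $r=1$.* Here $\sigma=S(\gamma)$ and $P(t)\in\mathbb R_+Z$. The cluster points of $X(t)/t$ lie in $\mathscr C$, so $\|P(t)\|/t\to1$. Hence $\ell(tZ)\lesssim m(t)$ by (12). By (4) and (5), $W(t)$ is the sum of $(N+1)E$, of a multiple $O(t)Z$ of $Z$, and of an element of $\mathscr L$ of norm $O(t^{1-\gamma})$. It follows that $\ell(W(t))\lesssim m(t)$. Now $\lambda_1(X(t))\asymp t$, and $\sum_{i\geqslant2}a_i\geqslant S(\gamma)$ by (6). So Lemma 2.1 yields (13).

*Case $r\geqslant2$.* We use instead $W'(t)=E+t^{-\gamma}W(t)$. It is the sum of a bounded multiple of $E$ and of an element of $\mathscr L$ of norm $O(t^{1-\gamma})$. Hence $\ell(W'(t))\lesssim m(t)$. Its eigenvalues are $\asymp t^{b_i}$ with $b_i=(a_i-\gamma)^+$, and by (6)
$$b_2=\dots=b_r=1-\gamma\geqslant(1-2\gamma)^+,\qquad b_{r+j}\geqslant(1-2^{j+1}\gamma)^+\quad(1\leqslant j\leqslant n-r).$$
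Thus $\sum_{i\geqslant2}b_i\geqslant\sigma$, and Lemma 2.1 again yields (13).

By (13), $m(t)\to\infty$, so that $\eta\,t^{1-\gamma}\asymp m(t)\gtrsim t^{(1+\sigma)/(n-1)}$. This means $\eta(X(t))\gtrsim t^{-\theta}$. Since $X(t)$ minimizes $\eta$ among the points of $\Sigma$ of norm $t$, Theorem 1.1(b) applies. □

### 2.3. THE RESULTING ESTIMATES

*Proof of Theorem 2.1.* By Theorem 1.1(b), we may assume $\Sigma$ unbounded. Proposition 2.1 then gives $(H_\theta)$ with
$$\theta=1-\frac{g(\gamma)}{n-1},\qquad g(\gamma):=(n-1)\gamma+1+S(\gamma).\tag{14}$$
For $j\geqslant0$, the function $g$ is affine on $[2^{-j-1},2^{-j}]$, with slope
$$n-1-\sum_{i=1}^j2^i=n+1-2^{j+1}.$$
Therefore
$$g\text{ is nonincreasing on }(0,2^{-d_n}]\text{ and nondecreasing on }[2^{-d_n},1].\tag{15}$$
For every integer $d\geqslant0$ we have $g(2^{-d})=d-1+(n+1)2^{-d}$, that is,
$$1-\frac{g(2^{-d})}{n-1}=\theta(n,d).\tag{16}$$
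Hence the exponent in (14) is at most $\theta(n,d_n)=\theta_n$. □

As $\theta_2<0$ and $\theta_3=0$, the estimate $(H_0)$ holds whenever $n\leqslant3$. It also holds, in any degree, when there are at most two variables.

PROPOSITION 2.2. *If (2) holds and $\dim\mathscr M\leqslant2$, then $(H_0)$ holds.*

*Proof.* We may assume that $\Sigma$ is unbounded and, by (11), that $\gamma<1$. If $\mathscr C$ spanned $\mathscr L$, Lemma 2.2(b) applied to $U=X(t)-E$ and $\tau=1$ would give $\gamma=1$. So $\mathscr C=\mathbb R_+Z$, and $\mathscr L$ has a basis $(Z,V)$. Write $X(t)=E+a(t)Z+\xi(t)V$. Then $a(t)>0$ for large $t$, and $|\xi(t)|\to\infty$ by (4).

Let $q(\xi)a^p$ be the leading term of $h(E+aZ+\xi V)$ as a polynomial in $a$. Here $p\geqslant1$ and $q$ is a nonzero polynomial, so $|q(\xi(t))|\gtrsim1$. But $q(\xi(t))$ is the coefficient of $s^p$ in $h(X(t)+sZ)=\prod_i(1+s\mu_i)$, where the $\mu_i\geqslant0$ have sum $\ell_{X(t)}(Z)$. Hence $|q(\xi(t))|\leqslant\ell_{X(t)}(Z)^p$, so that $\eta(X(t))\gtrsim1$. We conclude by Theorem 1.1(b). □

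## 3. Optimal Hoffman-type estimates in log-determinant inequality constraints

From now on $\mathscr E=\mathscr S_n(\mathbb R)$ and $h=\det$.

### 3.1. SUBSPACES OF GIVEN CODIMENSION

Let $\kappa$ be the *singularity degree* of the system $U\in\mathscr L$, $U\succeq0$, that is, the least number of facial reduction steps leading to the smallest face of $\mathscr K$ containing $\mathscr C$. Sturm's theorem [19, Theorem 3.3] provides $c>0$ such that
$$d(U,\mathscr C)\leqslant c\,d(U,\mathscr K)^{2^{-\kappa}}\quad\text{for all }U\in\mathscr L\text{ with }\|U\|\leqslant2.\tag{17}$$
Each reduction step uses a matrix of $\mathscr L^\perp$ which is orthogonal to the new face but not to the current one. These matrices are linearly independent, so $\kappa\leqslant\operatorname{codim}\mathscr M$. When $\Sigma$ is unbounded, we can apply (17) to $U=(X(t)-E)/t$, whose distance to $\mathscr K$ is at most $\|E\|/t$. This gives
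$$\gamma\geqslant2^{-\kappa}\geqslant2^{-\operatorname{codim}\mathscr M}.\tag{18}$$

THEOREM 3.1. *Let $n\geqslant2$ and $k\geqslant0$ be integers, and let $d=\min\{k,d_n\}$.*

*(a) The estimate $(H_{\theta(n,d)})$ holds on every affine subspace of codimension at most $k$ satisfying (2).*

*(b) There is an affine subspace of codimension $d$, satisfying (2), with the following property. For every $\delta\in(0,1)$, it contains matrices $X_T\succ0$ such that, as $T\to\infty$,*
$$\det X_T=\delta,\qquad\|X_T\|\to\infty,\qquad d(X_T,\mathscr F)\gtrsim\|X_T\|^{\theta(n,d)}.\tag{19}$$
*Hence the exponent in (a) cannot be lowered.*

*Proof.* (a) We may assume $\Sigma$ unbounded. By (18), $\gamma\geqslant2^{-k}$, so (15) gives $g(\gamma)\geqslant g(2^{-d})$. The result follows from (14) and (16).

(b) By Theorem 1.1(a), the last relation in (19) will follow from
$$\eta(X_T)\lesssim\|X_T\|^{-\theta(n,d)}.\tag{20}$$
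For $d=0$, take $\mathscr M=\mathscr S_n(\mathbb R)$ and $X_T=\operatorname{Diag}(1/T,\dots,1/T,\delta T^{n-1})$. Then $\eta(X_T)\asymp T\asymp\|X_T\|^{1/(n-1)}$, which is (20).

Let now $d\geqslant1$, and set $p=n-d$. We have $p\geqslant1$ since $d_n\leqslant n-1$. Define $\mathscr M$ by the $d$ independent equations
$$X_{11}+\dots+X_{pp}=1,\qquad X_{i+1,i+1}=X_{in}\quad(p\leqslant i\leqslant n-2).\tag{21}$$
The chain of equations on the right is borrowed from Sturm's example [19, Example 2].

*The matrices.* Given $T>n$ and $R>0$, set $w_1=\dots=w_p=T$ and, for $p\leqslant i\leqslant n-1$,
$$q_i=2^{i-p}(T-p-1)+1,\qquad v_i=\sqrt{\frac{q_i}{Rw_i}},\qquad w_{i+1}=2w_iv_i.$$
Complete the vector $v\in\mathbb R^n$ by $v_i=0$ for $i<p$ and $v_n=1$, and let
$$X=\operatorname{Diag}(1/w_1,\dots,1/w_{n-1},0)+R\,vv^{\top}\succ0.\tag{22}$$
Then $X_{11}+\dots+X_{pp}=(p+q_p)/T=1$. For $p\leqslant i\leqslant n-2$ we have $1+q_{i+1}=2q_i$, so
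$$X_{i+1,i+1}=\frac{1+q_{i+1}}{w_{i+1}}=\frac{q_i}{w_iv_i}=Rv_i=X_{in}.$$
Thus $X\in\mathscr D$.

*Their slopes.* With $(e_i)$ the canonical basis of $\mathbb R^n$,
$$X^{-1}=\sum_{i<n}w_i(e_i-v_ie_n)(e_i-v_ie_n)^{\top}+\frac1Re_ne_n^{\top},\qquad\det X=\frac R{w_1\cdots w_{n-1}}.$$
Setting $Q=1+q_p+\dots+q_{n-1}$, we get, for every symmetric $U$,
$$\langle X^{-1},U\rangle=T\sum_{i\leqslant p}U_{ii}+\sum_{i=p}^{n-2}w_{i+1}(U_{i+1,i+1}-U_{in})-w_nU_{n-1,n}+\frac QR\,U_{nn}.$$
The two sums vanish when $U\in\mathscr L$. Therefore
$$\eta(X)\leqslant w_n+Q/R.\tag{23}$$

*Orders of magnitude.* We have $q_i\asymp T$ and $w_{i+1}=2\sqrt{q_iw_i/R}$. By induction,
$$w_{p+j}=c_j(T)\,R^{2^{-j}-1}\quad(0\leqslant j\leqslant d),$$
where $c_j(T)\asymp T$ does not depend on $R$. It follows that
$$\det X=\frac{R^{\omega}}{c(T)},\qquad c(T)\asymp T^{n-1},\qquad\omega=1+\sum_{j=1}^{d-1}(1-2^{-j})=d-1+2^{1-d}.$$
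Letting $R\to\infty$ with $T$ fixed shows that (2) holds.

Now let $X_T$ be the matrix (22) with $R$ chosen so that $\det X_T=\delta$. Then $R\to\infty$ and $T\asymp R^{\omega/(n-1)}$. The last diagonal entry of $X_T$ is $R$ and the others are $O(R)$, so $\|X_T\|\asymp R$. By (23),
$$\eta(X_T)\lesssim T\,R^{2^{-d}-1}\asymp R^{\,\omega/(n-1)+2^{-d}-1}=R^{-\theta(n,d)},$$
which is (20). □

COROLLARY 3.1. *The estimate $(H_0)$ holds on every affine subspace of $\mathscr S_n(\mathbb R)$ satisfying (2) if and only if $n\leqslant3$. For $n\geqslant4$, the hyperplane $X_{11}+\dots+X_{n-1,n-1}=1$ satisfies (2) and contains matrices $X_j\succ0$ such that*
$$f(X_j)\to0\quad\text{and}\quad d(X_j,\mathscr F)\to\infty.$$

*Proof.* We have $\theta_n\leqslant0$ for $n\leqslant3$. For $n\geqslant4$, the hyperplane is (21) with $d=1$, and $\theta(n,1)=(n-3)/(2n-2)>0$. For each $j\geqslant2$, apply (19) with $\delta=1-1/j$ and with $T$ so large that $d(X_T,\mathscr F)\geqslant j$. □

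For $n\geqslant4$, this also excludes every global estimate of Hölder type on that hyperplane.

REMARK 3.1. For $X\in\Sigma$ and $P\in\mathscr C$, convexity gives $-f(E)\leqslant f(X)-f(E+P)\leqslant\eta(X)\|X-E-P\|$. Together with (17), this yields $(H_\theta)$ for $\theta=1-2^{-\kappa}$. The worst case $\kappa=n-1$ gives the exponent $1-2^{1-n}$ quoted in the introduction. Lemma 2.3 explains why this is far from optimal. A small $\gamma$ forces about $\log_2(1/\gamma)$ large eigenvalues, and each of them raises the lower bound on the slope. The doubling in (10) is a counterpart, from below, of the upper estimates on diagonal blocks and eigenvalues in [18, 19].

REMARK 3.2. Let $\mathscr M=\{B-\mathscr A(x):x\in\mathbb R^m\}$ with $\mathscr A$ linear. The condition of Deng and Hu [5], namely $\mathscr A(x_0)\prec0$ for some $x_0$, means that $\mathscr C$ contains a matrix of rank $n$. The additional assumption in [3, Theorem 3.1] means that $\mathscr C=\{0\}$. Under (2), each of them implies $(H_0)$. Indeed, in the first case $\Sigma$ is bounded or $\gamma=1$, and in the second case $\mathscr D$ is bounded.

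### 3.2. THE CASE OF A HYPERPLANE

Theorem 3.1 concerns the worst subspace of a given codimension. For a single equation we can decide every instance.

THEOREM 3.2. *Let $A\neq0$, and assume that $\mathscr M=\{X:\langle A,X\rangle=b\}$ satisfies (2).*

*(a) If $A$ is definite or indefinite, then $(H_0)$ holds.*

*(b) If $A$ is semidefinite of rank $s<n$, then $(H_\theta)$ holds if and only if*
$$\theta\geqslant\frac{s-2}{2(n-1)}.$$

*In particular, $(H_0)$ fails if and only if $A$ is semidefinite and $3\leqslant\operatorname{rank}A\leqslant n-1$.*

*Proof.* (a) If $A$ is definite, then $\mathscr C=\{0\}$. If $A$ is indefinite, it is orthogonal to some positive definite matrix. Remark 3.2 applies in both cases.

(b) The largest rank in $\mathscr C$ is $r=n-s$. For sufficiency we may assume $\Sigma$ unbounded. Then $\gamma\geqslant1/2$ by (18), and the exponent in (11) is at most
$$1-\gamma-\frac{1+(r-1)(1-\gamma)}{n-1}=\frac{s(1-\gamma)-1}{n-1}\leqslant\frac{s-2}{2(n-1)}.$$

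For necessity, we may assume $A\succeq0$, and then $b>0$ by (2). A congruence $X\mapsto GXG^{\top}$ with $|\det G|=1$ preserves $f$ and changes the norm into an equivalent one. Since $s<n$, such a congruence reduces the equation to $X_{11}+\dots+X_{ss}=1$.

Let $X'$ be the matrix (22) of order $s+1$ with $d=1$, so that $\det X'=R/T^s$. Consider the block diagonal matrix
$$X=\operatorname{Diag}\Big(X',\ \frac{\sqrt R}{T}\,I_{r-1}\Big)\in\mathscr D.$$
Its determinant is $R^{(r+1)/2}/T^{n-1}$, and we choose $R$ so that this equals $1/2$. As $T\to\infty$, we have $R\to\infty$ and $\|X\|\asymp R$. Using (23) for the first block, we obtain
$$\eta(X)\lesssim TR^{-1/2}\asymp R^{\frac{r+1}{2(n-1)}-\frac12}=R^{-\frac{s-2}{2(n-1)}}.$$
By Theorem 1.1(a), $d(X,\mathscr F)\gtrsim\|X\|^{(s-2)/(2n-2)}$, while $f(X)=\log2$. □

EXAMPLE 3.1. For $x\in\mathbb R^3$, let
$$X(x)=\begin{pmatrix}x_1&0&0&0\\0&x_1&0&0\\0&0&1-2x_1&x_2\\0&0&x_2&x_3\end{pmatrix}.$$
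Set $\varphi(x)=-\log\det X(x)$ if $X(x)\succ0$, and $\varphi(x)=+\infty$ otherwise. This convex function is unbounded below, so (2) holds. For $\delta>0$ and $T>3$, consider
$$x_T=\Big(\frac1T,\ T\sqrt{\delta(T-3)},\ \delta T^3\Big).$$
A direct computation gives
$$\varphi(x_T)=-\log\delta,\qquad\nabla\varphi(x_T)=\Big(0,\ \frac{2\sqrt{T-3}}{\sqrt\delta\,T},\ -\frac{T-2}{\delta T^3}\Big)\longrightarrow0.$$
Thus the gradient of $\varphi$ comes arbitrarily close to $0$ on every level set, and $\varphi$ does not have a good asymptotic behaviour in the sense of Auslender and Crouzeix [1]. By [3, Theorem 1.1], none of its sublevel sets admits a Hoffman-type estimate. Corollary 3.1 and Proposition 2.2 show that neither the order of the matrices nor the number of variables can be reduced.
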